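\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\uO}{\underline{\Omega}}
\newcommand{\QED}{\textbf{Q.E.D.}\medskip}

\begin{document}

\title{The Price of Estimated Weights in Nodewise Regression\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiasing a penalized Generalized Linear Model calls for rows of the inverse Hessian of the risk. They are estimated by nodewise regression, with weights taken from a first step estimator. Caner (2021) gives an oracle inequality for this procedure under structured sparsity norms. We determine how far it can be improved in binary response models. Let the regression vector have $s_0$ nonzero entries, let the row have $\bar s$ nonzero entries off the diagonal, and put $\delta_n=\sqrt{s_0\ln p/n}$.

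There are four results. 1. If $p\ge s_0^{2+\iota}$ for some $\iota>0$, every estimator of the row has worst case error of order at least $\sqrt{\bar s}\,\omega(\delta_n)$ in the structured norm, even when the distribution of the regressors is known. Here $\omega$ is the second modulus of smoothness of the Hessian weight as a function of the success probability. For the logistic link $\omega(\delta_n)\asymp\delta_n^2$, and for the Laplace link $\omega(\delta_n)\asymp\delta_n$. 2. The usual feasible nodewise regression pays $\sqrt{\bar s}\,\delta_n$, whatever its norm and tuning parameter, so it is not rate optimal in logistic regression. 3. A change of weights attains the price $\sqrt{\bar s}\,\omega(\delta_n)$, with no ordering between the norms of the two steps. 4. These bounds give exact minimax rates for the lasso, weighted group lasso and wedge norms.
\end{abstract}

\section{Introduction}

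Confidence intervals in a high dimensional Generalized Linear Model (GLM) are often built by correcting a penalized estimator with an estimate of $\Theta$, the inverse Hessian of the population risk. In least squares, $\Theta$ depends on the regressors alone. In a GLM the Hessian is a weighted Gram matrix, and the weights depend on the unknown coefficient vector $\beta_0$. van de Geer et al.\ (2014) evaluate the weights at a lasso estimate and run a weighted nodewise regression. Suppose that $\beta_0$ has $s_0$ nonzero entries and that the row of interest has $\bar s$ nonzero entries off the diagonal. Under boundedness conditions, their Theorem 3.2 gives an $l_1$ error of order $(\bar s+s_0)\sqrt{\ln p/n}$. Jankov\'a and van de Geer (2016) relax these conditions and obtain $(\bar s+s_0)^{3/2}\sqrt{\ln p/n}$.

Caner (2021) extends the procedure to norms generated from convex cones and to regressors with finitely many moments. His Lemma 1 bounds the error, in a structured norm $\uO$, by the order of
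\begin{equation}\label{caner}
g_n\sqrt{\bar s}\,\sqrt{\frac{\ln p}{n}}\,\max(\bar s,H_n^2s_0^2),
\end{equation}
where $g_n$ bounds the norm of the nodewise coefficients and $H_n$ grows like a power of $n$. With known weights the $l_1$ rate is $\bar s\sqrt{\ln p/n}$. Each of the three bounds therefore charges something for estimating the weights, and the charge dominates once $s_0$ is much larger than $\bar s$. We ask how much of it is necessary.

We answer this question link by link, for a class of binary response models with log-concave link density. Let $\delta_n=\sqrt{s_0\ln p/n}$ and write the Hessian weight as $V(\mu)$, where $\mu$ is the success probability. For the standard structured norms, the minimax error is
\[
(\mbox{rate with known weights})+\sqrt{\bar s}\;\omega(\delta_n),
\]
where $\omega$ is the second modulus of smoothness of $V$. The papers above assume a Lipschitz weight. Under that assumption alone the price $\sqrt{\bar s}\,\delta_n$ is unavoidable, as the Laplace link shows. For the logistic link the price is only $\sqrt{\bar s}\,\delta_n^2$. The weights then cost nothing in rate for $s_0$ up to the order $\sqrt{\bar s n/\ln p}$ in the lasso case. A sharper analysis of the existing estimator cannot deliver this rate. We show that every procedure which uses the responses only through the penalized first step, tuned as in Caner (2021), pays $\sqrt{\bar s}\,\delta_n$.

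The optimal weight is the tangent line of $V$ at the fitted probability, evaluated at the observed response. This is the proper scoring rule that Savage (1971) associates with $V$. Its insensitivity to the first step is an instance of Neyman orthogonality, see Chernozhukov et al.\ (2018). In the logistic case it equals the squared residual. That weight was already suggested by Jankov\'a and van de Geer (2016, Section 3.2.2), as a device for nonsmooth losses and with the same error bound as for the usual weight. As far as we know, its faster rate, its optimality, and lower bounds on the cost of the weights are new.

Our minimax lower bound uses the sparse mixture method of Ingster et al.\ (2010). Collier et al.\ (2017) apply this method to the norm and the squared norm of a sparse Gaussian mean, which are the closest analogues of our Laplace and logistic cases. Cai and Guo (2017) and Cai et al.\ (2023) give lower bounds for confidence intervals on regression coefficients, a different target from ours.

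Section 2 introduces the model and the norms, and Section 3 the assumptions. Section 4 contains the two lower bounds. Section 5 gives the estimator and its oracle inequality. Section 6 derives exact rates in examples, and Section 7 concludes. The proofs are in the Appendix.

\section{Binary Response Models and Structured Norms}

The data $(X_i,y_i)\in R^p\times\{0,1\}$, $i=1,\dots,n$, are iid, $n$ is even, and
\[
P(y_i=1\mid X_i)=G(X_i'\beta_0),
\]
where $G$ is a known distribution function with positive continuous density $w$. The loss is
\[
\rho(y,a):=-ya+\int_0^aG(x)\,dx,\qquad \dot\rho(y,a)=G(a)-y,\qquad \ddot\rho(y,a)=w(a).
\]
For logistic $G$ this is the negative log-likelihood up to a constant. Define
\[
\Sigma:=E\,w(X_i'\beta_0)X_iX_i',\qquad \Theta:=\Sigma^{-1}.
\]
We estimate one row of $\Theta$, say the first, and write it as a column vector:
\[
\Theta_1=\theta/\tau^2,\qquad \theta:=(1,-\gamma')',\qquad \tau^2:=1/\Theta_{11}.
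\]
The nodewise coefficient $\gamma\in R^{p-1}$ is indexed by $\{2,\dots,p\}$. For a set $T$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere, and we identify it with a subvector when convenient. The indicator vector of $T$ is $1_T$, the $j$th unit vector is $e_j$, and $u_{-1}$ is $u$ without its first entry. The letter $Z$ always denotes a standard normal variable or vector.

\begin{definition}
A \emph{structure of size $s\ge1$} on $R^d$ is a norm $\Omega$ together with a nonempty family $\mathcal T$ of sets of cardinality $s$, such that for each $T\in\mathcal T$ there is a norm $\Omega^{T^c}$ on $R^{d-s}$ with
\begin{equation}\label{struct}
\Omega(x)\ \ge\ \uO_T(x):=\Omega(x_T)+\Omega^{T^c}(x_{T^c})\ \ge\ \|x\|_1,
\qquad \Omega(x_T)\le\sqrt s\,\|x_T\|_2
\end{equation}
for all $x$. A \emph{noise level} of the structure is any number $\nu\ge1+\max_{T\in\mathcal T}E\,\Omega_*^{T^c}(Z)$, where $\Omega_*^{T^c}$ is the dual norm of $\Omega^{T^c}$.
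\end{definition}

The first inequality is the weak decomposability of van de Geer (2014). The main examples are the norms of Micchelli et al.\ (2013),
\[
\Omega(x)=\inf_{a\in\mathcal A}\frac12\sum_j\Big(\frac{x_j^2}{a_j}+a_j\Big),
\]
where $\mathcal A\subset[0,\infty)^d$ is a convex cone that contains a positive vector. They satisfy (\ref{struct}) whenever $1_T\in\mathcal A$ and $a_T\in\mathcal A$ for all $a\in\mathcal A$, with $\Omega^{T^c}$ generated by $\{a_{T^c}:a\in\mathcal A\}$. Since $\Omega^{T^c}_*\le\|\cdot\|_\infty$, every structure with $d\ge3$ has noise level $3\sqrt{\ln d}$. Smaller levels are often available.

\medskip
Example 1. Take $m$ disjoint groups of size $g$. The weighted group lasso norm is $\sqrt g$ times the sum of the Euclidean norms of the groups, and $\mathcal T$ consists of the unions of $k$ groups. Then $s=kg$, and Gaussian concentration gives $\nu=2+\sqrt{2\ln m/g}$. The lasso is the case $g=1$.

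Example 2. The wedge norm has $\mathcal A=\{a_1\ge\dots\ge a_d\ge0\}$, and $\mathcal T$ contains only the set of the first $s$ coordinates. Here $\Omega_*^{T^c}(z)^2\le\max_l l^{-1}\sum_{j\le l}z_j^2$. For $z=Z$ these averages form a reverse martingale, so Doob's inequality gives $E\,\Omega_*^{T^c}(Z)^4\le12$. We can take $\nu=3$.

\medskip
We fix two structures. The structure $(\Omega_1,\mathcal S)$ on $R^p$, of size $s_0$ and noise level $\nu_1$, describes $\beta_0$. The structure $(\Omega,\mathcal T)$ on $R^{p-1}$, of size $\bar s$ and noise level $\nu$, describes $\gamma$. No relation between them is assumed. Put
\[
\epsilon_n:=\nu_1\sqrt{s_0/n},\qquad r_n:=\nu\sqrt{\bar s/n},\qquad
\lambda_0:=\sqrt{\ln p/n},\qquad \delta_n:=\sqrt{s_0}\,\lambda_0 .
\]
When $\gamma$ is supported in $T\in\mathcal T$, we measure errors $u\in R^p$ by $\uO(u):=|u_1|+\uO_T(u_{-1})$. Since $\uO\ge\|\cdot\|_1$, lower bounds in $l_1$ also hold in $\uO$.

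\section{Assumptions}

Let $V:=w\circ G^{-1}$, so that an observation with success probability $\mu$ has weight $V(\mu)$.

\begin{assumption}\label{a1}
The function $V$ is concave and $L$-Lipschitz on $[0,1]$, with $V(0)=V(1)=0$. For some $\mu_0\in(0,1/2)$ it has a Lipschitz derivative on $(0,\mu_0)$ and on $(1-\mu_0,1)$.
\end{assumption}

\begin{assumption}\label{a2}
(i). $\|X_i'u\|_{\psi_2}\le K\|u\|_2$ for all $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and $Eigmin(\Sigma)\ge1/K$.

(ii). The support of $\beta_0$ lies in some $S\in\mathcal S$, and that of $\gamma$ lies in some $T\in\mathcal T$.
\end{assumption}

For a fixed link, $\mathcal P$ denotes the set of distributions that satisfy Assumption \ref{a2}. Only the row being estimated has to be sparse. Light tails make the lower bounds stronger, and Theorem \ref{t4} gives an upper bound under moment conditions.

Concavity of $V$ means that $w$ is log-concave. The Lipschitz condition means that $|w'|\le Lw$, which excludes the normal density. In particular $w\le L$ and $w$ is $L^2$-Lipschitz. The last part of Assumption \ref{a1} confines any roughness of $w$ to a bounded interval.

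Extend $V$ to $R$ by its tangent lines at $0$ and $1$, and let $V'$ be the right derivative. The second modulus of smoothness is
\[
\omega(t):=\sup_{\mu\in R}D(\mu,t),\qquad D(\mu,t):=2V(\mu)-V(\mu-t)-V(\mu+t)\ge0 .
\]
By concavity $\omega$ is nondecreasing. For an integer $k\ge1$ we have $D(\mu,kt)=\sum_{|j|<k}(k-|j|)D(\mu+jt,t)$, so $\omega(kt)\le k^2\omega(t)$. Hence
\begin{equation}\label{doubling}
\omega(x)\le(1+x/t)^2\,\omega(t),\qquad x\ge0,\ t>0 .
\end{equation}
The logistic link has $V(\mu)=\mu(1-\mu)$ and $\omega(t)=2t^2$ for $t\le1/2$. The Laplace link has $V(\mu)=\min(\mu,1-\mu)$ and $\omega(t)=2t$. They are the endpoints of the family $V(\mu)=2^{-\kappa}-|\mu-1/2|^\kappa$, $1\le\kappa\le2$, for which $\omega(t)\asymp t^\kappa$ as $t\to0$.

Below, $K_0$ is a large constant that depends only on $G$. The positive constants $c,c_0,c_1,\dots$, $C,C_1,\dots$ and $p_0$ depend only on $G$, $K$ and, where these appear, $\iota$ and $\alpha$. They do not depend on the structures. The values of $c$ and $C$ may change from line to line.

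\section{Lower Bounds}

The first bound applies to all estimators.

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold, and let $\mathcal S$ consist of all sets of size $s_0\ge3$. Suppose that $\bar s\le p/2$ and $p\ge s_0^{2+\iota}$ for some $\iota>0$. If $K\ge K_0$, $p\ge p_0$ and $\delta_n\le c_0$, then for every structure $(\Omega,\mathcal T)$
\[
\inf_{\hat\Theta_1}\sup_{P\in\mathcal P}
P\Big(\|\hat\Theta_1-\Theta_1\|_2\ge c\,\omega(\delta_n)\ \mbox{ and }\
\|\hat\Theta_1-\Theta_1\|_1\ge c\sqrt{\bar s}\,\omega(\delta_n)\Big)\ge\frac13 .
\]
This remains true if the estimator is given $T$ and the distribution of the regressors.
\end{theorem}

Remarks. 1. The proof hides many small coefficients in one of two subpopulations. They spread out the success probabilities without changing their mean, and they cannot be detected. By Jensen's inequality they lower the average weight in that subpopulation by order $\omega(\delta_n)$. The regressors are correlated differently in the two subpopulations, so all $\bar s$ entries of $\gamma$ move.

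2. Assumption 3 of Caner (2021) asks that $\ddot\rho$ be bounded away from zero near the true index. If $\delta_n^2\ln n\to0$, the bound also holds for large $n$ with $|X_i'\beta_0|\le C$ almost surely, the distribution of the regressors now being unknown. We verify this at the end of the proof.

\medskip
The second bound concerns the estimator in current use. Fix $T\in\mathcal T$ and a coordinate $j_0\notin\{1\}\cup T$, which will be the intercept. Let
\[
\hat\beta_\lambda\in\mathop{\rm argmin}_\beta\Big[\frac1n\sum_{i=1}^n\rho(y_i,X_i'\beta)+\lambda\,{\rm pen}(\beta)\Big],
\]
with an arbitrary value if there is no minimizer. We assume that, for some $\pi\ge0$,
\begin{equation}\label{pen}
{\rm pen}(\beta)\ge\pi|\beta_{j_0}|+\sum_{j\ne j_0}|\beta_j|,\quad\mbox{with equality at multiples of }e_{j_0}.
\end{equation}
This covers every norm generated from a cone, provided that the intercept is unpenalized or that $e_{j_0}$ has norm one. Call $\hat\Theta_1$ a \emph{plug-in estimator} if it is a function of $X_1,\dots,X_n$ and of the path $\{\hat\beta_\lambda:\lambda\ge5\lambda_0\}$.

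\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold, and let $\mathcal S$ consist of all sets of size $s_0$, where $2\le s_0<p-\bar s$. If $K\ge K_0$, $p\ge p_0$ and $\delta_n\le c_0$, there are $P_+,P_-\in\mathcal P$ such that every plug-in estimator satisfies
\[
\max_{P\in\{P_+,P_-\}}P\Big(\|\hat\Theta_1-\Theta_1\|_2\ge c\,\delta_n\ \mbox{ and }\
\|\hat\Theta_1-\Theta_1\|_1\ge c\sqrt{\bar s}\,\delta_n\Big)\ge\frac13 .
\]
Under both distributions $EX_iX_i'=I_p$ and $|X_i'\beta_0|\le C$.
\end{theorem}

Remark. The first step in Caner (2021) has $\lambda\ge16\lambda_0$. Under (\ref{pen}), his nodewise regression with weights $\ddot\rho(y_i,X_i'\hat\beta_\lambda)$ is therefore a plug-in estimator. It remains one for any nodewise norm and any nodewise tuning parameter, including a cross-validated one, and after any thresholding or refitting of the nodewise coefficients.

\section{Nodewise Regression with Tangent Weights}

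Compute the first step from half of the sample:
\[
\tilde\beta\in\mathop{\rm argmin}_\beta\Big[\frac2n\sum_{i\le n/2}\rho(y_i,X_i'\beta)+\lambda\,\Omega_1(\beta)\Big].
\]
For $i>n/2$ put $\tilde\mu_i:=G(X_i'\tilde\beta)$ and define the \emph{tangent weights}
\begin{equation}\label{tw}
\hat w_i:=V(\tilde\mu_i)+V'(\tilde\mu_i)(y_i-\tilde\mu_i).
\end{equation}
The usual weight is the first term alone. Concavity gives $\hat w_i\ge V(y_i)=0$, and clearly $\hat w_i\le2L$. For the logistic link $\hat w_i=(y_i-\tilde\mu_i)^2$. For the Laplace link $\hat w_i$ is the indicator that the first step misclassifies observation $i$. The rest is an ordinary, convex, nodewise regression:
\begin{gather*}
\hat\Sigma:=\frac2n\sum_{i>n/2}\hat w_iX_iX_i',\qquad
\hat\theta\in\mathop{\rm argmin}_{x\in R^p:\,x_1=1}\big[x'\hat\Sigma x+2\lambda_{nw}\Omega(x_{-1})\big],\\
\hat\tau^2:=e_1'\hat\Sigma\hat\theta,\qquad \hat\Theta_1:=\hat\theta/\hat\tau^2 .
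\end{gather*}

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}-\ref{a2} hold, let $0<\alpha<1$, and suppose that $\epsilon_n+r_n\le c_0$. Take $\lambda=C_1\nu_1/\sqrt n$.

(i). With $\lambda_{nw}=C_2\{r_n+\omega(\epsilon_n)\}/\sqrt{\bar s}$, we have with probability at least $1-\alpha$
\[
\|\hat\Theta_1-\Theta_1\|_2\le C\{r_n+\omega(\epsilon_n)\},\qquad
\uO(\hat\Theta_1-\Theta_1)\le C\sqrt{\bar s}\,\{r_n+\omega(\epsilon_n)\}.
\]

(ii). If the weights $V(\tilde\mu_i)$ are used instead of (\ref{tw}), then (i) holds with $\epsilon_n$ in place of $\omega(\epsilon_n)$.
\end{theorem}

Remarks. 1. The first step enters only through its Euclidean error. Caner (2021) takes a nodewise norm that is weaker than the first step norm, chiefly for use in his limit theorem. No such ordering is needed to estimate $\Theta_1$. Our penalty is $\Omega$ itself, which unlike $\uO_T$ never depends on the unknown $T$.

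2. The weights need no tuning. If $\omega(\epsilon_n)\le r_n$, the proof allows $\lambda_{nw}=2C_2\nu/\sqrt n$, as with known weights.

3. In the logistic model the price comes from seeing a single binary response at each $X_i$. With two conditionally independent responses $y_i,y_i^*$, the weight $(y_i-y_i^*)^2/2$ is conditionally unbiased. The same proof then gives the rate $r_n$ with no sparsity of $\beta_0$.

\medskip
For the logistic link we also give a version under moment conditions of the kind used by Caner (2021). Let $\eta_i:=X_i'\theta$.

\begin{assumption}\label{a3}
The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\gamma$ is supported in some $T\in\mathcal T$. Also $\max_jEX_{ij}^4\le K$, $E\eta_i^4\le K$ and $E\max_{i,j}(X_{ij}^4+X_{ij}^2\eta_i^2)\le Kn/\ln p$.
\end{assumption}

\begin{theorem}\label{t4}
Let $G$ be logistic, let Assumption \ref{a3} hold, and suppose that $\bar s\lambda_0\le c_0$. Let $\tilde\beta$ be any estimator computed from the first half of the sample, and take $\lambda_{nw}=C_2\lambda_0$. On the event $\|\tilde\beta-\beta_0\|_1^2\le\lambda_0$, with conditional probability at least $1-\alpha$,
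\[
\uO(\hat\Theta_1-\Theta_1)\le C\bar s\sqrt{\ln p/n}.
\]
\end{theorem}

Remark. Caner (2021) assumes that (\ref{caner}) tends to zero, which forces $\bar s\lambda_0\to0$ and $s_0^2\lambda_0\to0$. A first step with the $l_1$ error $O_p(s_0\lambda_0)$ of his Theorem 1 then satisfies our condition with probability tending to one. In that range the tangent weights remove $g_n$, $H_n$ and $s_0$ from the bound.

\section{Example: Lasso, Weighted Group Lasso and Wedge}

For a norm $\|\cdot\|$, let $\mathcal R(\|\cdot\|)$ be the infimum of the numbers $r$ for which some estimator satisfies $P(\|\hat\Theta_1-\Theta_1\|\le r)\ge0.99$ for all $P\in\mathcal P$. Define
\[
r_n^*:=\begin{cases}
\sqrt{\bar s\ln p/n}&\mbox{if $\Omega$ is the $l_1$ norm and $p>\bar s^2$,}\\
\sqrt{k(g+\ln m)/n}&\mbox{in Example 1, with $m\ge k^2$,}\\
\sqrt{\bar s/n}&\mbox{in Example 2.}
\end{cases}
\]

\begin{corollary}\label{cor}
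Under the conditions of Theorem \ref{t1}, and if $r_n^*\le c_0$, in each of the three cases
\[
\mathcal R(\|\cdot\|_2)\asymp r_n^*+\omega(\delta_n),\qquad
\mathcal R(\|\cdot\|_1)\asymp\mathcal R(\uO)\asymp\sqrt{\bar s}\,\{r_n^*+\omega(\delta_n)\}.
\]
\end{corollary}

Remarks. 1. Table 1 compares the rates for the logistic link and the $l_1$ norm. The first three rows are upper bounds, each under its own conditions on the regressors. For a numerical illustration let $\bar s$ be fixed, $s_0\asymp\sqrt n$ and $p=n^2$. Then the minimax error is of order $n^{-1/2}\ln n$, while every plug-in estimator has worst case error of order at least $n^{-1/4}\sqrt{\ln n}$.

\begin{center}
Table 1: Order of $\|\hat\Theta_1-\Theta_1\|_1$ in logistic regression, with $\lambda_0=\sqrt{\ln p/n}$\\[4pt]
\begin{tabular}{ll}
\toprule
Caner (2021), Lemma 1 & $\bar s\max(\bar s,H_n^2s_0^2)\,\lambda_0$\\
Jankov\'a and van de Geer (2016), Theorem 3.1 & $(\bar s+s_0)^{3/2}\lambda_0$\\
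van de Geer et al.\ (2014), Theorem 3.2 & $\bar s\lambda_0+s_0\lambda_0$\\
\midrule
Usual weights, Theorems \ref{t2} and \ref{t3}(ii) & $\bar s\lambda_0+\sqrt{\bar s s_0}\,\lambda_0$\\
Minimax rate, attained by tangent weights & $\bar s\lambda_0+\sqrt{\bar s}\,s_0\lambda_0^2$\\
\bottomrule
\end{tabular}
\end{center}

2. Suppose instead that $\beta_0$ has $k_0$ active groups among $m_0$ groups of size $g_0$. Running the proof of Theorem \ref{t1} with one coordinate from each group gives that theorem with $(k_0,m_0)$ in place of $(s_0,p)$. Since $\epsilon_n^2\asymp k_0(g_0+\ln m_0)/n$, the price in Theorem \ref{t3} is again optimal when $g_0=O(\ln m_0)$.

\section{Conclusion}

The cost of unknown weights in nodewise regression is the second modulus of smoothness of the weight function, evaluated at the first step error. The usual estimator pays the first step error itself, and tangent weights close the gap. Our upper bounds use the correct specification of the link. We have not determined the exact price when $p\le s_0^2$, or when $\beta_0$ has large groups or a wedge structure. The results concern the estimation of $\Theta$. The debiased estimator of $\beta_0$ has a second order remainder of its own, and we do not claim to weaken the sparsity conditions for its normal limit.

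\section*{Appendix}

Part A proves the lower bounds. Part B proves the upper bounds and Corollary \ref{cor}. We write $(X,y)$ for a generic observation, and $X_B$ for the subvector of $X$ with coordinates in $B$.

\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}\renewcommand{\thelemma}{A.\arabic{lemma}}
\subsection*{Part A: Lower Bound Proofs}

The first lemma shows that a normal perturbation of the index realizes the modulus $\omega$ as a gap in Jensen's inequality.

\begin{lemma}\label{jensen}
Under Assumption \ref{a1} there are a compact interval $J$ and $c,t_0>0$, depending only on $G$, with the following property. For every $0<t\le t_0$ there are $a,a^\circ\in J$ such that
\[
EG(a+tZ)=G(a^\circ),\qquad w(a^\circ)-Ew(a+tZ)\ge c\,\omega(t).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{jensen}}. Step 1. Let $\varsigma$ be the nonnegative measure $-V''$, so that
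\[
D(\mu,t)=\int(t-|x-\mu|)_+\,\varsigma(dx).
\]
Since $V$ is not affine on $[0,1]$, we may decrease $\mu_0$ so that $\varsigma([\mu_0,1-\mu_0])>0$. Let $I_0:=[\mu_0/2,1-\mu_0/2]$ and $t\le\mu_0/2$. By Fubini's theorem,
\[
\max_{\mu\in I_0}D(\mu,t)\ge\int_{I_0}D(\mu,t)\,d\mu\ge t^2\varsigma([\mu_0,1-\mu_0]).
\]
For $\mu\notin I_0$ the derivative $V'$ is Lipschitz on $[\mu-t,\mu+t]$, so $D(\mu,t)\le Ct^2$. Together these give
\begin{equation}\label{local}
\max_{\mu\in I_0}D(\mu,t)\ge c\,\omega(t).
\end{equation}

Step 2. Let $J:=[G^{-1}(\mu_0/4)-1,\,G^{-1}(1-\mu_0/4)+1]$ and $c_1:=\frac12\min_Jw$. For small $t$, (\ref{local}) and (\ref{doubling}) provide $\bar\mu\in I_0$ with $D(\bar\mu,c_1t)\ge c\,\omega(t)$. Put $a^\circ:=G^{-1}(\bar\mu)$, and choose $a$ with $EG(a+tZ)=\bar\mu$ by the intermediate value theorem. Taylor's formula gives $|\bar\mu-G(a)|\le L^2t^2/2$. For small $t$ it follows that $[a-t,a+t]\subset J$ and
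\[
G(a+t)\ge\bar\mu+c_1t,\qquad G(a-t)\le\bar\mu-c_1t .
\]
The function $\Psi(x):=V(\bar\mu)+V'(\bar\mu)(x-\bar\mu)-V(x)$ is convex and nonnegative, and it vanishes at $\bar\mu$. Therefore
\begin{align*}
w(a^\circ)-Ew(a+tZ)&=E\,\Psi(G(a+tZ))\\
&\ge P(Z\ge1)\{\Psi(\bar\mu+c_1t)+\Psi(\bar\mu-c_1t)\}=P(Z\ge1)\,D(\bar\mu,c_1t).
\end{align*}
\QED

The next lemma turns a difference between two average weights into a change of $\Theta_1$. Fix $T\in\mathcal T$ and put
\[
B:=\{1\}\cup T,\qquad v:=1_T/\sqrt{\bar s},\qquad F:=e_1v'+ve_1',
\]
where $F$ is regarded as a matrix on the coordinates in $B$. For every $u\in R^p$,
\begin{equation}\label{reduce}
\|u\|_2\ge|v'u|,\qquad \|u\|_1\ge\sqrt{\bar s}\,|v'u| .
\end{equation}
So in Theorems \ref{t1} and \ref{t2} it is enough to bound the error for the scalar $v'\Theta_1$.

\begin{lemma}\label{block}
Let $U$ be uniform on $\{-1,1\}$. Suppose that $X_B$ is $N(0,I+UF/2)$ given $(U,X_{B^c})$, and that $\beta_0$ vanishes on $B$. Let $w_\pm:=E[w(X'\beta_0)\mid U=\pm1]$. Then $\Sigma$ is block diagonal with respect to $(B,B^c)$, and $Eigmin(\Sigma_{BB})\ge\min(w_+,w_-)$. If $\Sigma$ is invertible, then $\gamma$ is supported in $T$ and
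\[
v'\Theta_1=\frac{w_--w_+}{4l_+l_-},\qquad l_\pm:=\frac{3w_\pm+w_\mp}{4}\in(0,L].
\]
\end{lemma}

\textbf{Proof of Lemma \ref{block}}. The weight is a function of $X_{B^c}$, and $X_B$ is conditionally centered. So $\Sigma_{BB^c}=0$, and
\[
\Sigma_{BB}=\tfrac12(w_++w_-)I+\tfrac14(w_+-w_-)F.
\]
This matrix has eigenvectors $e_1\pm v$ with eigenvalues $l_\pm$. Its other eigenvalues equal $(w_++w_-)/2$. Thus $\Theta_1=(e_1+v)/(2l_+)+(e_1-v)/(2l_-)$, and the claims follow. \QED

\textbf{Proof of Theorem \ref{t1}}. Step 1. We construct the distributions. Let $U$ and $Z\in R^{p-\bar s-3}$ be independent, let
\[
X_{B^c}:=\big(1\{U=1\},\ 1\{U=-1\},\ 1\{U=1\}Z'\big)',
\]
and generate $X_B$ as in Lemma \ref{block}. All hypotheses share this design. Given $U$, the vector $X$ is normal, its mean has norm one, and its covariance is at most $\frac32I$. So its sub-Gaussian norm is bounded by an absolute constant.

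Let $k:=s_0-2$ and $M:=\lfloor(p-\bar s-3)/k\rfloor$. Take $k$ disjoint blocks of $M$ coordinates of $Z$. Form a random set $A$ by choosing one coordinate from each block, uniformly and independently. Put $b:=t1_A/\sqrt k$, where $t:=c_2\delta_n$ and $c_2\le1$ is chosen in Step 3. With $a,a^\circ$ from Lemma \ref{jensen}, let $\beta_0$ vanish on $B$ and equal
\[
(a^\circ,a^\circ,0')'\ \mbox{ under }P_0,\qquad (a,a^\circ,b')'\ \mbox{ under }P_b
\]
on $B^c$. These vectors have at most $s_0$ nonzero entries. Under $P_b$, the quadratic form of $\Sigma_{B^cB^c}$ at $(x_+,x_-,x')'$ is
\[
\tfrac12w(a^\circ)x_-^2+\tfrac12E\,w(a+Z'b)(x_++Z'x)^2
\ge\tfrac12w(a^\circ)x_-^2+\tfrac12\{w(a)-Ct\}(x_+^2+\|x\|_2^2),
\]
because $w$ is Lipschitz and $\|b\|_2=t$. The same holds under $P_0$, with $a^\circ$ for $a$ and $b=0$. By Lemma \ref{block}, all these distributions belong to $\mathcal P$ when $K_0$ is large and $c_0$ is small.

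Step 2. We separate the targets. Under $P_0$ we have $w_+=w_-$, so $v'\Theta_1=0$. Under every $P_b$ we have $w_-=w(a^\circ)$ and $w_+=Ew(a+Z'b)$, where $Z'b\sim N(0,t^2)$. So $v'\Theta_1$ takes a value $2\Delta$ that does not depend on $b$. Lemmata \ref{jensen}-\ref{block} and (\ref{doubling}) give $\Delta\ge c\,\omega(\delta_n)$.

Step 3. We show that the hypotheses are close. Under $P_0$ the response is independent of $X$, with mean $\bar\mu=G(a^\circ)$. Let $\Lambda_b$ be the likelihood ratio of $P_b$ to $P_0$ for one observation. The two distributions agree on $\{U=-1\}$, and $EG(a+Z'b)=\bar\mu$. Summing over $y\in\{0,1\}$ gives, for two values $b,b^*$,
\[
E_0\Lambda_b\Lambda_{b^*}=1+\frac{{\rm Cov}\{G(a+Z'b),G(a+Z'b^*)\}}{2\bar\mu(1-\bar\mu)} .
\]
For a normal pair $(\xi,\xi^*)$ with fixed marginals, the derivative of $EG(\xi)G(\xi^*)$ with respect to the covariance is $Ew(\xi)w(\xi^*)\in[0,L^2]$. Since $b'b^*\ge0$, the right side lies between $1$ and $1+C_3b'b^*$.

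Let $\bar P$ be the average of $P_b^{\otimes n}$ over $b$. For independent copies $b,b^*$ we have $b'b^*=t^2|A\cap A^*|/k$, and $|A\cap A^*|$ is ${\rm Bin}(k,1/M)$. Hence
\[
1+\chi^2(\bar P,P_0^{\otimes n})\le E\exp(C_3n\,b'b^*)=\Big(1+\frac{e^{C_3nt^2/k}-1}{M}\Big)^k .
\]
Now $nt^2/k\le3c_2^2\ln p$, while $M/k\ge cp/s_0^2\ge cp^{\iota/(2+\iota)}$ for $p\ge p_0$. For small $c_2$ we therefore have $e^{C_3nt^2/k}-1\le M/(4k)$. Then $\chi^2\le e^{1/4}-1$, and the total variation distance is at most $\frac12\sqrt{\chi^2}<0.27$. Consequently every estimator satisfies
\[
P_0^{\otimes n}(|v'\hat\Theta_1|\ge\Delta)+\bar P(|v'\hat\Theta_1-2\Delta|\ge\Delta)\ge0.73 .
\]
So $|v'(\hat\Theta_1-\Theta_1)|\ge\Delta$ with probability at least $0.36$ under $P_0$ or under some $P_b$. The theorem follows from (\ref{reduce}).

For Remark 2, modify $P_b$ by conditioning $Z$ on $|Z'b|\le1$. The index is then bounded. The joint law of the sample changes by at most $2ne^{-1/(2t^2)}=o(1)$ in total variation. The number $w_+$ changes by $O(e^{-1/(2t^2)})=o(\omega(t))$, since $\omega(t)\ge ct^2$ by (\ref{doubling}), and it still does not depend on $b$. The conditioned $Z$ is centered and sub-Gaussian, with covariance at least $I/2$. So Assumption \ref{a2} persists, and the same conclusion follows. \QED

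\textbf{Proof of Theorem \ref{t2}}. Step 1. We construct $P_\pm$. Let $Q:=B^c\setminus\{j_0\}$ and $k:=s_0-1$. Choose $A\subset Q$ of size $k$, and put $u:=1_A/\sqrt k$. With $U$ and $Z$ independent, set
\[
X_{\{j_0\}}:=1,\qquad X_Q:=Uu+(I-uu')Z,
\]
and generate $X_B$ as in Lemma \ref{block}. Then $EXX'=I_p$ and $X'u=U$, and $X$ is sub-Gaussian as before. Since $V'$ is positive near zero, we can fix $a$ such that $w(a+t)-w(a-t)\ge ct$ for $0\le t\le1$. Take $t:=\delta_n/(2L)$, and let $P_\pm$ have
\[
\beta_0=ae_{j_0}\pm tu .
\]
The index $a\pm tU$ is bounded, so $\Sigma\ge cI_p$. By Lemma \ref{block}, $P_\pm\in\mathcal P$, and $v'\Theta_1=\mp\Delta$ with $\Delta\ge c\delta_n$.

Step 2. We show that the path depends on the data only through $\bar y:=n^{-1}\sum_iy_i$, with high probability. Let $\mathcal E$ be the event that $0<\bar y<1$ and
\begin{equation}\label{grad}
\max_{j\ne j_0}\ \max_{0\le x\le1}\Big|\frac1n\sum_{i=1}^nX_{ij}(x-y_i)\Big|<5\lambda_0 .
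\end{equation}
By convexity it suffices to check $x\in\{0,1\}$. Write $X_{ij}=u_jU_i+\xi_{ij}$. Given all the pairs $(U_i,y_i)$, the variables $\xi_{1j},\dots,\xi_{nj}$ are independent centered normals of variance at most one. Their contribution to the average exceeds $2\lambda_0$ in absolute value with probability at most $2p^{-2}$. By Hoeffding's inequality, $n^{-1}\sum_iU_i(x-y_i)$ is within $2\lambda_0$ of its mean except with probability $2p^{-2}$. Finally $|u_j|\le1$ and $|u_jEU(x-y)|\le Lt/\sqrt k<\lambda_0$. Therefore $P_\pm(\mathcal E^c)\le8/p+2e^{-cn}$.

Work on $\mathcal E$, and let $\lambda\ge5\lambda_0$. The function $x\mapsto-\bar yx+\int_0^xG+\lambda\pi|x|$ is strictly convex and coercive. Its minimizer $\hat a$ depends only on $(\bar y,\lambda)$, and
\[
(G(\hat a)-\bar y)(x-\hat a)+\lambda\pi(|x|-|\hat a|)\ge0\quad\mbox{for all }x.
\]
Let $d_j:=n^{-1}\sum_iX_{ij}(G(\hat a)-y_i)$ be the partial derivatives of the empirical loss at $\hat ae_{j_0}$. By convexity of the loss, (\ref{pen}) and the last display, the penalized objective at $\beta$ exceeds its value at $\hat ae_{j_0}$ by at least
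\[
\sum_{j\ne j_0}(\lambda-|d_j|)\,|\beta_j| .
\]
By (\ref{grad}), every minimizer vanishes off $j_0$. So $\hat\beta_\lambda=\hat ae_{j_0}$. Thus on $\mathcal E$ a plug-in estimator agrees with a fixed function of $(X_1,\dots,X_n,\bar y)$.

Step 3. We show that this statistic has almost the same law under $P_+$ and $P_-$. The regressors have the same law, so condition on them. Let $n_\pm$ be the number of observations with $U_i=\pm1$. Put $n_0:=\min(n_+,n_-)$, $n_1:=|n_+-n_-|$ and $q_\pm:=G(a\pm t)$. In some order, the two conditional laws of $n\bar y$ are those of $W+W_+$ and $W+W_-$. Here $W$ is the sum of independent ${\rm Bin}(n_0,q_+)$ and ${\rm Bin}(n_0,q_-)$ variables, and $W_\pm\sim{\rm Bin}(n_1,q_\pm)$ is independent of $W$.

Couple $W_+$ and $W_-$ monotonically, so that $E|W_+-W_-|\le2Ltn_1$. The law ${\rm Bin}(n_0,q_+)$ is unimodal. Its total variation distance from its unit shift therefore equals its largest atom, which is at most $C/\sqrt{n_0}$. The same bound holds for $W$. So the two conditional laws are within $Ctn_1/\sqrt{n_0}$ of each other. Since $En_1\le\sqrt n$ and $P(n_0<n/4)\le2e^{-n/8}$, the two laws of $(X_1,\dots,X_n,\bar y)$ are within $Ct+2e^{-n/8}$.

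It follows that the probabilities of $|v'(\hat\Theta_1-\Theta_1)|\ge\Delta$ under $P_+$ and $P_-$ sum to at least $1-Ct-16/p-Ce^{-cn}$. The condition $\delta_n\le c_0$ makes $t$ small and $n$ large. So the sum exceeds $2/3$ for suitable $c_0$ and $p_0$, and (\ref{reduce}) completes the proof. \QED

The last lemma is the usual bound for sparse linear regression, see Raskutti et al.\ (2011) and Lounici et al.\ (2011). We prove the form that we need.

\begin{lemma}\label{oracle}
In Example 1 let $M:=\lfloor m/k\rfloor$. In Example 2 let $k=M=1$ and $g=\bar s$. Put $q:=k(g+\ln M)$. If $q\le n$ and $K\ge K_0$, then $\mathcal R(\|\cdot\|_2)\ge c\sqrt{q/n}$ and $\mathcal R(\|\cdot\|_1)\ge c\sqrt{\bar sq/n}$.
\end{lemma}

\textbf{Proof of Lemma \ref{oracle}}. Take $k$ disjoint classes of $M$ groups each. In Example 2 the only group is $T$. Choose one group at random from each class. On the chosen groups give $\gamma$ independent uniform entries in $\{-h,h\}$, where $h^2\bar s=q/(24n)$, and set the other entries to zero. Let $P_\gamma$ have $\beta_0=0$, $X_{-1}\sim N(0,I)$, and $e_1'X\sim N(X_{-1}'\gamma,1)$ given $X_{-1}$. Then $P_\gamma\in\mathcal P$ and $\Theta_1=(1,-\gamma')'/w(0)$. The likelihood ratio of the sample with respect to $\gamma=0$ has second moment $(1-2\|\gamma\|_2^2)^{-n/2}\le e^{q/12}$.

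Fix a possible value $\gamma^0$. The variable $Y:=\|\gamma-\gamma^0\|_1/(2h)$ is a sum of $k$ independent terms. Each equals $g$ with probability $1-1/M$, and is ${\rm Bin}(g,1/2)$ otherwise. With $x:=2+\ln M/g$,
\[
Ee^{-xY}\le M^{-k}\Big\{e^{-2g}+\Big(\frac{1+e^{-2}}2\Big)^g\Big\}^k\le M^{-k}e^{-kg/3}.
\]
Markov's inequality gives $P(Y\le\bar s/12)\le e^{-q/6}$. Hence every $l_1$ ball of radius $h\bar s/12$ has prior mass at most $e^{-q/6}$. So does every $l_2$ ball of radius $h\sqrt{\bar s}/5$, because $h\|\gamma-\gamma^0\|_1\le\|\gamma-\gamma^0\|_2^2$.

Apply the Cauchy-Schwarz inequality under the product of the prior and the law of the sample at $\gamma=0$. The average probability that such a ball, centered at an estimator, contains $\gamma$ is at most $(e^{q/12}e^{-q/6})^{1/2}\le e^{-1/24}<0.96$. \QED

\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{B.\arabic{equation}}\renewcommand{\thelemma}{B.\arabic{lemma}}
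\subsection*{Part B: Nodewise Regression Proofs}

We begin with three published maximal inequalities.

\begin{lemma}\label{maximal}
Let $\zeta_1,\dots,\zeta_n$ be iid vectors in $R^d$, $d\ge2$. In (i) and (ii) assume that $\|\zeta_i'u\|_{\psi_2}\le K\|u\|_2$ for all $u$. Let $\mathcal D$ be a symmetric convex subset of the Euclidean unit ball, and let $W\ge\max(1,E\sup_{u\in\mathcal D}Z'u)$. The following hold with an absolute constant $C$.

(i). For independent random signs $\sigma_i$, $E\sup_{u\in\mathcal D}|n^{-1}\sum_i\sigma_i\zeta_i'u|\le CKW/\sqrt n$.

(ii). $E\sup_{u,z\in\mathcal D}|u'(n^{-1}\sum_i\zeta_i\zeta_i'-E\zeta_1\zeta_1')z|\le CK^2(W/\sqrt n+W^2/n)$.

(iii). If $E\zeta_i=0$, then
$E\|\sum_i\zeta_i\|_\infty\le C\{(n\ln d\,\max_jE\zeta_{1j}^2)^{1/2}+(E\max_{i,j}\zeta_{ij}^2)^{1/2}\ln d\}$.
\end{lemma}

Part (i) is Talagrand's comparison inequality, see Vershynin (2018, Section 8.6). For $u=z$, part (ii) is Theorem 5.5 of Dirksen (2015) combined with the majorizing measure theorem, and the general case follows by polarization. Part (iii) is Lemma E.1 of Chernozhukov et al.\ (2017).

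Let $S$ and $T$ be the sets in Assumption \ref{a2}, and let $\uO_{1,S}$ be the lower norm (\ref{struct}) of $\Omega_1$. Define two norms on $R^p$:
\[
\|u\|_S:=\max\{\|u\|_2,\ \uO_{1,S}(u)/\sqrt{s_0}\},\qquad
\|u\|_T:=\max\{\|u\|_2,\ \uO_T(u_{-1})/\sqrt{\bar s}\}.
\]
If $\|u\|_S\le1$, then $Z'u\le\|Z_S\|_2+\sqrt{s_0}\,\Omega_{1,*}^{S^c}(Z_{S^c})$. So we can use $W=\nu_1\sqrt{s_0}$ for the unit ball of $\|\cdot\|_S$. In the same way we can use $W=2\nu\sqrt{\bar s}$ for that of $\|\cdot\|_T$. Also
\begin{equation}\label{norms}
\|u\|_1\le\uO(u)\le2\sqrt{\bar s}\,\|u\|_T,\qquad \|e_1\|_T=1,\qquad\|\theta\|_T=\|\theta\|_2 .
\end{equation}
In any structure of size $s$, if $x$ is supported in $T\in\mathcal T$, then (\ref{struct}) gives
\begin{equation}\label{triangle}
\Omega(x)-\Omega(x+u)\le\Omega(u_T)-\Omega^{T^c}(u_{T^c})\le2\sqrt s\,\|u\|_2-\uO_T(u).
\end{equation}

The bound for the first step follows the localization argument of van de Geer (2008).

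\begin{lemma}\label{pilot}
Under the conditions of Theorem \ref{t3}, $\|\tilde\beta-\beta_0\|_2\le C\epsilon_n$ with probability at least $1-\alpha/2$.
\end{lemma}

\textbf{Proof of Lemma \ref{pilot}}. Let $R_n$ be the empirical loss on the first half, and let $R$ be its expectation. Since $w$ is $L^2$-Lipschitz, for $\|u\|_2\le c$ we have
\[
R(\beta_0+u)-R(\beta_0)\ge\tfrac12u'\Sigma u-\tfrac16L^2E|X'u|^3\ge\|u\|_2^2/(4K).
\]
The loss is $1$-Lipschitz in the index. Use symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), Lemma \ref{maximal}(i) and Markov's inequality. For any fixed $\varrho>0$, with probability at least $1-\alpha/2$,
\[
\sup_{\|u\|_S\le\varrho}|(R_n-R)(\beta_0+u)-(R_n-R)(\beta_0)|\le\xi\varrho,\qquad \xi:=C_1\epsilon_n/2,
\]
where $C_1$ does not depend on $\varrho$. Note that $\lambda=2\xi/\sqrt{s_0}$. Take $\varrho:=101K\xi$, which is small because $\epsilon_n\le c_0$, and work on this event.

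Suppose that $\|u\|_S=\varrho$ and that the penalized objective is no larger at $\beta_0+u$ than at $\beta_0$. Since $\varrho\le\|u\|_2+\uO_{1,S}(u)/\sqrt{s_0}$, inequality (\ref{triangle}) gives
\[
\|u\|_2^2/(4K)\le\xi\{5\|u\|_2-\uO_{1,S}(u)/\sqrt{s_0}\}.
\]
Hence $\varrho=\|u\|_S\le5\|u\|_2\le100K\xi$, a contradiction. By convexity every minimizer satisfies $\|\tilde\beta-\beta_0\|_S<\varrho$. \QED

The next lemma is deterministic.

\begin{lemma}\label{det}
Let the eigenvalues of $\Sigma$ lie in $[1/K_1,K_1]$, let $\gamma$ be supported in $T\in\mathcal T$, and let $\hat\Sigma$ be positive semidefinite. Suppose that for some $\xi>0$ and all $u,z\in R^p$
\begin{equation}\label{cond}
|u'(\hat\Sigma-\Sigma)\theta|\le\xi\|u\|_T,\qquad
|u'(\hat\Sigma-\Sigma)z|\le\frac{\|u\|_T\|z\|_T}{50K_1}.
\end{equation}
If $\lambda_{nw}=2\xi/\sqrt{\bar s}$ and $\xi\le c$, then $\|\hat\Theta_1-\Theta_1\|_T\le C\xi$. Here $c$ and $C$ depend only on $K_1$.
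\end{lemma}

\textbf{Proof of Lemma \ref{det}}. Let $u:=\hat\theta-\theta$. Since $u_1=0$ and $\Sigma\theta=\tau^2e_1$, we have $u'\Sigma\theta=0$. Compare the objective at $\hat\theta$ and at $\theta$, and use (\ref{cond}) and (\ref{triangle}):
\begin{align*}
\tfrac12u'\hat\Sigma u&\le\xi\|u\|_T+2\xi\{2\|u\|_2-\uO_T(u_{-1})/\sqrt{\bar s}\}\\
&\le\xi\{5\|u\|_2-\uO_T(u_{-1})/\sqrt{\bar s}\}.
\end{align*}
The left side is nonnegative, so $\|u\|_T\le5\|u\|_2$. The second part of (\ref{cond}) then gives $u'\hat\Sigma u\ge\|u\|_2^2/(2K_1)$. Hence $\|u\|_2\le20K_1\xi$ and $\|u\|_T\le100K_1\xi$. Next,
\[
\hat\tau^2-\tau^2=e_1'(\hat\Sigma-\Sigma)\theta+e_1'(\hat\Sigma-\Sigma)u+e_1'\Sigma u,
\]
and each term is at most $C\xi$ in absolute value. We have $\tau^2\in[1/K_1,K_1]$ and $\|\theta\|_T\le K_1^2$. For small $\xi$ the claim follows from
\[
\hat\Theta_1-\Theta_1=u/\hat\tau^2+\theta\,(1/\hat\tau^2-1/\tau^2).
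\]
\QED

\textbf{Proof of Theorem \ref{t3}}. (i). Condition on the first half of the sample, and suppose that the bound of Lemma \ref{pilot} holds. Let $\tilde\Sigma$ be the conditional expectation of $\hat\Sigma$. The vectors $\sqrt{\hat w_i}X_i$ are conditionally iid, with sub-Gaussian norm at most $\sqrt{2L}K$. By Lemma \ref{maximal}(ii), Markov's inequality and $r_n\le c_0$, with probability at least $1-\alpha/2$,
\begin{equation}\label{fluct}
|u'(\hat\Sigma-\tilde\Sigma)z|\le Cr_n\|u\|_T\|z\|_T\quad\mbox{for all }u,z .
\end{equation}

We turn to the bias. Put $\mu:=G(X'\beta_0)$, $\tilde\mu:=G(X'\tilde\beta)$ and $d:=\mu-\tilde\mu$. By (\ref{tw}),
\[
E(\hat w\mid X)-V(\mu)=V(\tilde\mu)+V'(\tilde\mu)d-V(\tilde\mu+d).
\]
Concavity shows that this is nonnegative, and also that $V'(\tilde\mu)d\le V(\tilde\mu)-V(\tilde\mu-d)$. With (\ref{doubling}) we obtain
\[
0\le E(\hat w\mid X)-V(\mu)\le D(\tilde\mu,|d|)\le\Big(1+\frac{L|X'(\tilde\beta-\beta_0)|}{\epsilon_n}\Big)^2\omega(\epsilon_n).
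\]
The squared factor has a bounded second moment, by Assumption \ref{a2}(i) and Lemma \ref{pilot}. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{bias}
|u'(\tilde\Sigma-\Sigma)z|\le C\,\omega(\epsilon_n)\|u\|_2\|z\|_2 .
\end{equation}
The largest eigenvalue of $\Sigma$ is at most $CLK^2$, so $\|\theta\|_T\le C$. Also $\omega(\epsilon_n)\le2L\epsilon_n$. For small $c_0$, (\ref{fluct}) and (\ref{bias}) therefore imply (\ref{cond}) with $\xi=C_2\{r_n+\omega(\epsilon_n)\}/2$. Lemma \ref{det} and (\ref{norms}) give the result.

(ii). For the weights $V(\tilde\mu_i)$, inequality (\ref{fluct}) is unchanged. Since $|V(\tilde\mu)-V(\mu)|\le L^2|X'(\tilde\beta-\beta_0)|$, (\ref{bias}) holds with $\epsilon_n$ in place of $\omega(\epsilon_n)$. \QED

\textbf{Proof of Theorem \ref{t4}}. Condition on the first half, and keep the notation of the last proof. For the logistic link $\tilde\Sigma-\Sigma=E\,d^2XX'$, and Minkowski's inequality gives $(Ed^4)^{1/2}\le\sqrt K\,\|\tilde\beta-\beta_0\|_1^2$. Write $\|\cdot\|_\infty$ for the largest absolute entry. By H\"older's inequality,
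\[
\max\{\|\tilde\Sigma-\Sigma\|_\infty,\ \|(\tilde\Sigma-\Sigma)\theta\|_\infty\}\le K\|\tilde\beta-\beta_0\|_1^2\le K\lambda_0 .
\]
Apply Lemma \ref{maximal}(iii) to the centered versions of $\hat w_iX_{ij}X_{il}$ and $\hat w_iX_{ij}\eta_i$, using $0\le\hat w_i\le1$ and Assumption \ref{a3}. Together with Markov's inequality, this gives with probability at least $1-\alpha$
\[
\max\{\|\hat\Sigma-\Sigma\|_\infty,\ \|(\hat\Sigma-\Sigma)\theta\|_\infty\}\le C_2\lambda_0/4 .
\]
By (\ref{norms}), the first part of (\ref{cond}) holds with $\xi=C_2\sqrt{\bar s}\,\lambda_0/2$. The second part holds because $\bar s\lambda_0\le c_0$. Lemma \ref{det} and (\ref{norms}) complete the proof. \QED

\textbf{Proof of Corollary \ref{cor}}. For the upper bounds use Theorem \ref{t3}(i) with $\alpha=0.01$, $\Omega_1=\|\cdot\|_1$ and $\nu_1=3\sqrt{\ln p}$. Then $\omega(\epsilon_n)\le9\,\omega(\delta_n)$, and Examples 1 and 2 give $r_n\le Cr_n^*$. For the lower bounds combine Theorem \ref{t1} with Lemma \ref{oracle}. In each of the three cases $q/n\asymp(r_n^*)^2$, since $m\ge k^2$ implies $M\ge\lfloor\sqrt m\rfloor$. Finally, $\mathcal R(\|\cdot\|_1)\le\mathcal R(\uO)$ by (\ref{norms}). \QED

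\section*{References}
\begingroup\parindent=0pt\parskip=4pt

Cai, T.T., Guo, Z. 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Annals of Statistics, 45, 615-646.

Cai, T.T., Guo, Z., Ma, R. 2023. Statistical inference for high-dimensional generalized linear models with binary outcomes. Journal of the American Statistical Association, 118, 1319-1332.

Caner, M. 2021. Generalized linear models with structured sparsity estimators. arXiv preprint, April 2021. Our numbering refers to this version.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 21, C1-C68.

Chernozhukov, V., Chetverikov, D., Kato, K. 2017. Central limit theorems and bootstrap in high dimensions. Annals of Probability, 45, 2309-2352.

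Collier, O., Comminges, L., Tsybakov, A.B. 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. Annals of Statistics, 45, 923-958.

Dirksen, S. 2015. Tail bounds via generic chaining. Electronic Journal of Probability, 20, no.\ 53.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N. 2010. Detection boundary in sparse regression. Electronic Journal of Statistics, 4, 1476-1526.

Jankov\'a, J., van de Geer, S. 2016. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353.

Ledoux, M., Talagrand, M. 1991. Probability in Banach Spaces. Springer, Berlin.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B. 2011. Oracle inequalities and optimal inference under group sparsity. Annals of Statistics, 39, 2164-2204.

Micchelli, C.A., Morales, J.M., Pontil, M. 2013. Regularizers for structured sparsity. Advances in Computational Mathematics, 38, 455-489.

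Raskutti, G., Wainwright, M.J., Yu, B. 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Transactions on Information Theory, 57, 6976-6994.

Savage, L.J. 1971. Elicitation of personal probabilities and expectations. Journal of the American Statistical Association, 66, 783-801.

van de Geer, S. 2008. High-dimensional generalized linear models and the lasso. Annals of Statistics, 36, 614-645.

van de Geer, S. 2014. Weakly decomposable regularization penalties and structured sparsity. Scandinavian Journal of Statistics, 41, 72-86.

van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R. 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Annals of Statistics, 42, 1166-1202.

Vershynin, R. 2018. High-Dimensional Probability. Cambridge University Press.

\endgroup
\end{document}
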